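\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Validity of Discreteness-Promoting Regularization\\ via Rounding on One Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Nagahara, Ikeda, and Hoshimoto on linear switched systems: every minimizer of the relaxed problem with a discreteness-promoting penalty is an optimal switching signal. Rounding a minimizer on one interval of length $h$ removes the penalty there and changes the terminal cost by $O(h^2)$. Hence each such interval carries a penalty of $O(h^2)$, and the total penalty is zero. The proof uses neither the maximum principle nor a density theorem. Its only tool is the exponential growth bound for linear differential equations.
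\end{abstract}

\section{INTRODUCTION}
In this paper, we revisit the design of optimal switching signals for linear switched systems on a finite horizon \cite{ZhuAnt15}. A standard approach replaces the choice of one mode by a convex combination of the modes \cite{BenDeC05}. The optimal combination, however, need not be a switching signal.

To resolve this, Nagahara, Ikeda, and Hoshimoto \cite{NagIkeHos25} add a penalty that vanishes exactly at the vertices of the simplex. Their main result \cite[Theorem~1]{NagIkeHos25} says that, for any positive weight on the penalty, every minimizer of the penalized problem solves the original one. Their proof obtains a costate from the maximum principle \cite[Theorem~22.2 and Corollary~22.3]{Cla13}, orders the switching functions, and determines the maximizers of the Hamiltonian. Concave penalties of this kind are also analyzed through the maximum principle in \cite{Abu20} for two modes and in \cite{SakKam25} for several modes.

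On the other hand, the theorem can be deduced from the density of switched trajectories among relaxed ones. This rests on the chattering lemma \cite{Ber74,BenDeC05} or on its quantitative version \cite{SagBocDie12}. On that route, one rounds the control over the whole horizon and must bound the error that accumulates in the state.

We show that it suffices to round on \emph{one} interval. The two trajectories then enter the interval at the same point and obey the same equation after it, so a single subtraction compares them. The rounding is not new: it is one cell of the classical chattering construction. Its second-order accuracy is the familiar local error of a splitting method \cite[Section~II.5]{HaiLubWan06}. The simplification consists in testing optimality against each cell separately.

Section~\ref{sec:validity} contains the whole proof, under exactly the hypotheses of \cite{NagIkeHos25}, and it uses none of the results cited above. Sections~\ref{sec:extensions} and~\ref{sec:example} add two by-products and an example.

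\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,\ldots,e_N$ for the standard basis of $\mathbb{R}^N$. These vectors are the vertices of the simplex
\[
 \mathcal{U}\triangleq\{w\in[0,1]^N: w_1+\cdots+w_N=1\}.
\]

\section{PROBLEM FORMULATION}
Fix matrices $A_1,\ldots,A_N\in\mathbb{R}^{n\times n}$, an initial state $\xi\in\mathbb{R}^n$, and a horizon $T>0$. For $w\in\mathcal{U}$, put $A(w)\triangleq\sum_{i=1}^N w_iA_i$. A \emph{control} is a measurable map $u:[0,T]\to\mathcal{U}$. Its \emph{state} is the absolutely continuous solution of
\begin{equation}\label{eq:plant}
 \dot{x}(t)=A(u(t))x(t),\quad x(0)=\xi,
\end{equation}
and its \emph{terminal cost} is
\[
 J(u)\triangleq x(T)^\top Qx(T).
\]
Here $Q$ is positive definite and, without loss of generality, symmetric.

A control is \emph{one-hot} if $u(t)\in\{e_1,\ldots,e_N\}$ for almost all $t$. One-hot controls correspond to switching signals $\sigma$ through $u(t)=e_{\sigma(t)}$, and for them \eqref{eq:plant} is the switched system $\dot{x}=A_{\sigma(t)}x$. The design problem \cite[Problem~2]{NagIkeHos25} therefore reads as follows.

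\begin{problem}\label{prob:original}
Minimize $J(u)$ over all one-hot controls $u$.
\end{problem}

\section{RELAXATION AND ITS VALIDITY}\label{sec:validity}
In this section, we state the relaxed problem, estimate the effect of rounding on one interval, and deduce the theorem.

\subsection{Penalized problem}
We take the same class of penalties as \cite[Assumption~1]{NagIkeHos25}.

\begin{assumption}\label{ass:psi}
The penalty has the form $\psi(w)=\sum_{i=1}^N\psi_i(w_i)$, where each $\psi_i:\mathbb{R}\to\mathbb{R}$ is measurable, vanishes at $0$ and $1$, and is positive on $(0,1)$.
\end{assumption}

On $\mathcal{U}$, such a function is zero at the vertices and positive elsewhere. Hence the total penalty\footnote{If the $\psi_i$ are Lebesgue but not Borel measurable, the relaxed problem is posed over the controls for which $\psi(u(\cdot))$ is measurable. This class contains the one-hot controls and is closed under the rounding defined below, so the proofs are unchanged.}
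\[
 \Omega(u)\triangleq\int_0^T\psi(u(t))\,dt\in[0,\infty]
\]
satisfies
\begin{equation}\label{eq:zero}
 \Omega(u)=0\iff u\text{ is one-hot}.
\end{equation}
For a weight $\lambda>0$, the relaxed problem \cite[Problem~3]{NagIkeHos25} is the following.

\begin{problem}\label{prob:relaxed}
Minimize $J(u)+\lambda\Omega(u)$ over all controls $u$.
\end{problem}

\subsection{Rounding on one interval}
Let $M\triangleq\max_i\|A_i\|$, so that $\|A(w)\|\le M$ on $\mathcal{U}$. If an absolutely continuous function $z$ satisfies $\|\dot z\|\le M\|z\|$ almost everywhere on $[s,T]\subset[0,T]$, then $e^{-2Mt}\|z(t)\|^2$ has a nonpositive derivative there. This gives the growth bound
\begin{equation}\label{eq:growth}
 \|z(t)\|\le e^{MT}\|z(s)\|,\quad s\le t\le T.
\end{equation}
In particular, with $R\triangleq e^{MT}\|\xi\|$, every state satisfies
\begin{equation}\label{eq:bounds}
 \|x\|\le R,\qquad \|\dot x\|\le MR.
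\end{equation}

The \emph{rounding} of a control $u$ on $[a,b]\subset[0,T]$ is the control $v$ that equals $u$ outside $[a,b]$ and, inside it, takes the values $e_1,\ldots,e_N$ in turn, holding $e_i$ for the duration $\int_a^b u_i(t)\,dt$. These durations add up to $b-a$, and by construction
\begin{equation}\label{eq:mean}
 \int_a^b A(v(t))\,dt=\int_a^b A(u(t))\,dt.
\end{equation}

\begin{lemma}\label{lem:rounding}
Let $C\triangleq 2\|Q\|M^2R^2e^{MT}$. If $v$ is the rounding of a control $u$ on $[a,b]$, then
\[
 |J(v)-J(u)|\le C(b-a)^2.
\]
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the states of $u$ and $v$. They share the value $\eta\triangleq x(a)=y(a)$, so \eqref{eq:plant} and \eqref{eq:mean} give
\begin{equation}\label{eq:key}
 y(b)-x(b)=\int_a^b\bigl[A(v)(y-\eta)-A(u)(x-\eta)\bigr]dt.
\end{equation}
By \eqref{eq:bounds}, both $x(t)$ and $y(t)$ lie within $MR(t-a)$ of $\eta$. The integrand thus has norm at most $2M^2R(t-a)$, and the integral has norm at most $M^2R(b-a)^2$. After time $b$ the controls agree, so \eqref{eq:growth} applies to $z=y-x$ with $s=b$:
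\[
 \|y(T)-x(T)\|\le e^{MT}M^2R(b-a)^2.
\]
The claim now follows from $\|y(T)+x(T)\|\le 2R$ and
\[
 J(v)-J(u)=\bigl(y(T)+x(T)\bigr)^\top Q\bigl(y(T)-x(T)\bigr).
\]
\end{proof}

\subsection{Validity theorem}
We can now prove \cite[Theorem~1]{NagIkeHos25}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:psi}, and for each $\lambda>0$, every minimizer $u^*$ of Problem~\ref{prob:relaxed} is one-hot and solves Problem~\ref{prob:original}.
\end{theorem}
\begin{proof}
By optimality and \eqref{eq:zero},
\[
 J(u^*)+\lambda\Omega(u^*)\le J(u)\quad\text{for every one-hot }u.
\]
Hence $\Omega(u^*)$ is finite, and both claims follow once we show that $\Omega(u^*)=0$.

Let $v$ be the rounding of $u^*$ on $[a,b]$. It pays no penalty on $[a,b]$ and the same penalty as $u^*$ elsewhere. Optimality of $u^*$ and Lemma~\ref{lem:rounding} therefore give
\[
 \lambda\int_a^b\psi(u^*(t))\,dt\le J(v)-J(u^*)\le C(b-a)^2.
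\]
Summing over a partition of $[0,T]$ into $K$ equal intervals, we obtain $\lambda\Omega(u^*)\le CT^2/K$. Since $K$ is arbitrary, $\Omega(u^*)=0$.
\end{proof}

We note that the proof does not presuppose a solution of Problem~\ref{prob:original}. It also makes no use of the separability of $\psi$.

\section{EXTENSIONS}\label{sec:extensions}
In this section, we record two by-products of Lemma~\ref{lem:rounding}.

\subsection{Converse statement}
Applying the lemma repeatedly recovers the classical chattering approximation of the cost, and with it the converse of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:converse}
Under Assumption~\ref{ass:psi}, the infima of Problems~\ref{prob:original} and~\ref{prob:relaxed} both equal the infimum of $J$ over all controls, and the two problems have the same solutions.
\end{corollary}
\begin{proof}
Let $m$ be the infimum of Problem~\ref{prob:original}, and let $u$ be any control. Rounding $u$ successively on $K$ equal intervals that partition $[0,T]$ produces a one-hot control of cost at most $J(u)+CT^2/K$. Letting $K\to\infty$, we get
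\[
 m\le J(u)\le J(u)+\lambda\Omega(u).
\]
Since $\Omega$ vanishes on one-hot controls, all three infima equal $m$, and a solution of Problem~\ref{prob:original} solves Problem~\ref{prob:relaxed}. The other inclusion is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Nonlinear modes}
Nonlinear systems are listed as future work in \cite{NagIkeHos25}. Replace \eqref{eq:plant} by $\dot x=f(u,x)\triangleq\sum_i u_if_i(x)$, $x(0)=\xi$, where each $f_i:\mathbb{R}^n\to\mathbb{R}^n$ is $M$-Lipschitz. Let $J(u)=g(x(T))$ with $g$ locally Lipschitz.

By Gronwall's inequality, all states stay in one closed ball. On this ball, let $V$ bound every $\|f_i\|$, and let $L$ be a Lipschitz constant of $g$. Identity \eqref{eq:key} holds with the integrand
\[
 \bigl[f(v,y)-f(v,\eta)\bigr]-\bigl[f(u,x)-f(u,\eta)\bigr],
\]
whose norm is at most $2MV(t-a)$. The bound \eqref{eq:growth} still applies to $y-x$ after time $b$. Hence Lemma~\ref{lem:rounding} holds with $C=LMVe^{MT}$, and the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:converse} carry over word for word.

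\section{EXAMPLE}\label{sec:example}
Theorem~\ref{thm:main} does not assert that a minimizer exists, and the following two-mode system shows that there may be none. Take $Q=I$, $\xi=[1,0]^\top$, and
\[
 A_1=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\quad
 A_2=\begin{bmatrix}0&1\\-1&1\end{bmatrix}.
\]
Then $\dot x_1=-(u_1-u_2)x_2$ and $\dot x_2=(u_1-u_2)x_1+x_2$. Differentiating $\|x\|^2$ yields
\[
 J(u)=1+2\int_0^T x_2(t)^2\,dt\ge 1.
\]
The constant control $[1/2,1/2]^\top$ attains equality. Conversely, equality forces $x_2\equiv0$, hence $x_1\equiv1$, and hence $u_1=u_2=1/2$ almost everywhere. By Corollary~\ref{cor:converse}, both problems have infimum $1$ and neither has a solution, whatever $\lambda$ and $\psi$ are.

\section{CONCLUSION}
In this paper, we have derived the validity theorem of \cite{NagIkeHos25} from one local estimate: rounding on an interval removes the penalty there at a cost quadratic in the length of the interval. The same estimate gives the converse and covers Lipschitz nonlinear modes. The argument needs the rounded control to remain feasible, so it does not by itself cover terminal or state constraints, which are also outside the theorem of \cite{NagIkeHos25}.

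\begin{thebibliography}{9}

\bibitem{ZhuAnt15}
F.~Zhu and P.~J. Antsaklis, ``Optimal control of hybrid switched systems: A brief survey,'' \emph{Discrete Event Dynamic Systems}, vol.~25, pp. 345--364, 2015.

\bibitem{BenDeC05}
S.~C. Bengea and R.~A. DeCarlo, ``Optimal control of switching systems,'' \emph{Automatica}, vol.~41, no.~1, pp. 11--27, 2005.

\bibitem{NagIkeHos25}
M.~Nagahara, T.~Ikeda, and R.~Hoshimoto, ``Switched systems control via discreteness-promoting regularization,'' arXiv:2505.01803, 2025.

\bibitem{Cla13}
F.~Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}. Springer, 2013.

\bibitem{Abu20}
M.~Abudia, M.~Harlan, R.~Self, and R.~Kamalapurkar, ``Switched optimal control and dwell time constraints: A preliminary study,'' arXiv:2011.02351, 2020.

\bibitem{SakKam25}
M.~S. Sakha and R.~Kamalapurkar, ``On the embedding transformation for optimal control of multi-mode switched systems,'' arXiv:2512.12883, 2025.

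\bibitem{Ber74}
L.~D. Berkovitz, \emph{Optimal Control Theory}. Springer, 1974.

\bibitem{SagBocDie12}
S.~Sager, H.~G. Bock, and M.~Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Mathematical Programming}, vol.~133, pp. 1--23, 2012.

\bibitem{HaiLubWan06}
E.~Hairer, C.~Lubich, and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd~ed. Springer, 2006.

\end{thebibliography}

\end{document}
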